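\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Forward-Looking Views as Terminal Conditions:\\
A Short Proof for Linear Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecast of the future value of a risk factor changes the dynamics of the market at every earlier date, yet its effect on the optimal portfolio can be very simple. Abdelhakmi and Lim studied a linear factor model with views on the terminal factors, nonsingular Gaussian view errors, and constant relative risk aversion greater than one. They showed that the optimal policy is given by the same differential equations as without views, with new terminal conditions. We give a short proof of their theorem. By Bayes' rule, the views multiply terminal utility by a Gaussian likelihood, and the new terminal conditions are the coefficients of its logarithm. The problem can therefore be solved in the original market, without deriving the conditional dynamics. One completion of squares gives the existence, sign and monotonicity of the Riccati solution, and concavity of the utility gives optimality and uniqueness. The same likelihood yields their conditional dynamics and, for nondegenerate factor noise, their criterion for a mean-reverting bridge.
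\end{abstract}

\noindent{\bf Keywords:} Dynamic Factor Model, forward-looking views, Bayes' rule, Riccati Equation, Optimal Portfolio, Mean-Reverting Bridge.

\section{Introduction}

An investor who uses a factor model often has information that the model does not contain, such as an expert's forecast of inflation at the end of the year. She can account for it by conditioning the model on the forecast. The result is harder to work with: coefficients that were constant now vary with time and with the accuracy of the forecast.

\citet{AL25a}, henceforth AL, carry out this program for mean-reverting factors and an investor with power utility. Their main result on portfolio choice, Theorem~5.2, says that the complications cancel. The optimal policy is determined by the constant-coefficient equations of the problem without views, and the views only set the terminal conditions. Their proof derives the conditional dynamics by Gaussian smoothing and L\'evy's characterization, and reduces the control problem to a time-varying Riccati system. It then splits the solution in two, solves an auxiliary Riccati system explicitly, and cancels that part against the myopic demand. Sign and monotonicity are taken from the theory of Riccati equations \citep{AFIJ03}.

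In this paper we put the views into the objective and leave the dynamics alone. If $y$ is an observation of $PX(T)$ with Gaussian error of covariance $\Omega$, then Bayes' rule gives
\[
\E\big[U(Z(T))\mid Y=y\big]\;\propto\;
\E\Big[U(Z(T))\exp\Big(-\tfrac12X(T)^\top P^\top\Omega^{-1}PX(T)+X(T)^\top P^\top\Omega^{-1}y\Big)\Big],
\]
where $X$ is the vector of factors, $Z$ is wealth and $U$ is the utility. The right side is an objective in the original market with a new terminal reward. The terminal conditions found by AL, $-P^\top\Omega^{-1}P$ and $P^\top\Omega^{-1}y$, can be read from the exponent.

\subsection*{Summary of contributions}
The results below are due to AL; what we contribute is their proofs. As in AL, the views concern the factors at the investment horizon, their errors are Gaussian with nonsingular covariance, the covariance of returns is nonsingular, and relative risk aversion is a constant $\gamma>1$.
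\begin{enumerate}
\item We prove the formula for the optimal policy, and the sign and monotonicity of the Riccati solution, directly from the model (Theorem~\ref{thm:main}). No conditional dynamics, auxiliary Riccati system or comparison theorem is used. The proof includes the verification of optimality among all policies with square-integrable paths, where AL appeal to standard methods.
\item We recover the conditional dynamics (Corollary~\ref{cor:dyn}) and show that the time-varying formula of AL describes the same policy (Proposition~\ref{prop:same}). Their cancellation amounts to subtracting a log-likelihood from the exponent of the value function.
\item For nonsingular factor covariance, we obtain their criterion for a mean-reverting bridge (AL, Theorem~4.7) by equating two likelihoods (Theorem~\ref{thm:bridge}).
\end{enumerate}

\subsection*{Literature review}
The use of noisy views in portfolio choice goes back to the single-period model of \citet{BL92}. \citet{AL25b} treat views on future returns in continuous time, and AL treat views on future factors. We know of no proof of their Theorem~5.2 other than the original one.

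Replacing information about the future by a density is a standard idea in the enlargement of filtrations \citep{Jacod85} and in the study of informed investors \citep{Baudoin02,ABS03}. The closest formulation is that of \citet[Section~6.1]{DO15}, who turn an insider's problem into an ordinary one in which terminal utility is weighted by the conditional density of the signal. For Markov processes the change of measure is the $h$-transform of \citet{Doob57}. Our observation is that, in the model of AL, the weight has the same exponential-quadratic form as the value function, and that this accounts for their theorem.

The remaining ideas are also classical. Exponential-quadratic value functions appear in \citet{KO96} and \citet{Liu07}. Reading a Riccati solution as a minimal quadratic cost is due to \citet{Kalman60}. Verification through marginal utility is the martingale method of \citet{KLSX91}; see \citet{GR12} for its use in factor models. Beyond basic stochastic calculus and differential equations, the only result we quote is the martingale criterion of \citet{Benes71}, stated in Appendix~\ref{app:main}.

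\subsection*{Outline}
Section~\ref{sec:model} describes the model and Section~\ref{sec:cond} the effect of conditioning. Section~\ref{sec:control} solves the control problem, Section~\ref{sec:bridge} treats the bridge, and Section~\ref{sec:concl} closes the paper. All proofs are in the Appendix. Theorem~\ref{thm:main} needs only Appendices~\ref{app:bayes} and~\ref{app:main}.

\subsection*{Notation}
We write $\E$ for expectation under the prior measure $\PP$, $\nabla$ for the gradient in $x$, and $\varphi_\Gamma$ for the density of $\mathcal N(0,\Gamma)$. The vector of $n$ ones is $\mathbf 1_n$ and the $i$th coordinate vector is $e_i$. Symmetric matrices are compared in the semi-definite order $\succeq$.

\section{Model Setup}\label{sec:model}

\subsection{Financial Market}
Let $W$ be an $N'$-dimensional Brownian motion with augmented filtration $(\F_t)$, and fix a horizon $T>0$. Cash earns the rate $r_f$. The $d$ factors and $N$ risky prices start from deterministic values and follow
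\begin{align}
dX(t)&=\Theta(\mu-X(t))\,dt+L^X dW(t),\label{eq:X}\\
dS(t)&=\diag(S(t))\big((\alpha+\beta X(t))\,dt+L^S dW(t)\big),\label{eq:S}
\end{align}
with constant coefficients. The covariances and the expected excess return are
\[
\Sigma^X=L^X(L^X)^\top,\quad \Sigma^S=L^S(L^S)^\top,\quad \Sigma^{S,X}=L^S(L^X)^\top,\quad
m(x)=\alpha+\beta x-r_f\mathbf 1_N .
\]
For a smooth function $f(t,x)$, put
\[
\G f=\partial_tf+(\Theta(\mu-x))^\top\nabla f+\tfrac12\Tr(\Sigma^X\nabla^2f)+\tfrac12\nabla f^\top\Sigma^X\nabla f .
\]
In this notation It\^o's formula reads
\begin{equation}\label{eq:ito}
d\,e^{f(t,X(t))}=e^{f(t,X(t))}\big(\G f\,dt+\nabla f^\top L^XdW(t)\big).
\end{equation}

\subsection{Expert Views}
At time $0$ the investor learns the value $y$ of
\begin{equation}\label{eq:Y}
Y=PX(T)+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Omega),
\end{equation}
where $P\in\RR^{K\times d}$ is arbitrary and $\epsilon$ is independent of $W$.

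\begin{assumption}[Non-degeneracy]\label{ass}
The matrices $\Sigma^S$ and $\Omega$ are positive definite.
\end{assumption}

\begin{remark}
Assumption~\ref{ass} is in force throughout. AL also require $\Sigma^X$ to be positive definite and the eigenvalues of $\Theta$ to have positive real parts. We need the first condition only in Section~\ref{sec:bridge}, and we never need the second.
\end{remark}

\section{Conditioning on Expert Views}\label{sec:cond}
Let $\QQ=\PP(\,\cdot\mid Y=y)$, in the version that is continuous in $y$. Up to a constant, the likelihood of the views when $X(T)=x$ is the bounded positive function
\begin{equation}\label{eq:ell}
\ell(x)=\frac{\varphi_\Omega(y-Px)}{\varphi_\Omega(y)}
=\exp\Big(-\tfrac12x^\top P^\top\Omega^{-1}Px+x^\top P^\top\Omega^{-1}y\Big).
\end{equation}

\begin{proposition}[Bayes' rule]\label{prop:bayes}
On $\F_T$, the measures $\QQ$ and $\PP$ are equivalent and
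\[
\frac{d\QQ}{d\PP}=\frac{\ell(X(T))}{\E[\ell(X(T))]}.
\]
\end{proposition}
See Appendix~\ref{app:bayes} for the proof. This is the only fact about conditioning that Theorem~\ref{thm:main} uses.

\paragraph{Conditional Dynamics}
For the comparison with AL in Section~\ref{sec:same}, we record how the market moves under $\QQ$. Given $X(t)=x$, the vector $Y$ is Gaussian with mean and covariance
\[
\bar y(t,x)=P\mu+Pe^{-\Theta(T-t)}(x-\mu),\qquad
\Omega_t=\Omega+P\Big(\int_0^{T-t}e^{-\Theta u}\Sigma^Xe^{-\Theta^\top u}du\Big)P^\top .
\]
Evaluating its density at $y$ gives
\begin{equation}\label{eq:h}
h(t,x):=\E[\ell(X(T))\mid X(t)=x]=\frac{\varphi_{\Omega_t}(y-\bar y(t,x))}{\varphi_\Omega(y)} .
\end{equation}
Thus $\log h$ is smooth and quadratic in $x$. With $\eta(t)=(Pe^{-\Theta(T-t)}L^X)^\top\Omega_t^{-1}$, define
\begin{equation}\label{eq:k}
k(t,x):=(L^X)^\top\nabla\log h(t,x)=\eta(t)\big(y-\bar y(t,x)\big).
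\end{equation}

\begin{corollary}\label{cor:dyn}
We have $\G\log h=0$, and $W^\QQ(t)=W(t)-\int_0^tk(s,X(s))\,ds$ is a $\QQ$-Brownian motion on $[0,T]$. Under $\QQ$, the drifts of the factors and of the returns are the affine functions
\begin{equation}\label{eq:drifts}
\Theta(\mu-x)+L^Xk(t,x)=:\tilde v(t)-\tilde\Theta(t)x,\qquad
\alpha+\beta x+L^Sk(t,x)=:\tilde\alpha(t)+\tilde\beta(t)x .
\end{equation}
\end{corollary}
The proof is in Appendix~\ref{app:dyn}. These are the dynamics in Proposition~3.1 and Corollary~3.2 of AL. They write $\tilde v$ as $\tilde\Theta\tilde\mu$, and the integral in $\Omega_t$ as $\Sigma-e^{-\Theta(T-t)}\Sigma e^{-\Theta^\top(T-t)}$, where $\Theta\Sigma+\Sigma\Theta^\top=\Sigma^X$.

\section{Control Problem}\label{sec:control}
A policy $\pi(t)\in\RR^N$ lists the fractions of wealth in the risky assets and may depend on $Y$ and on the past of $W$. Since $Y$ is constant under $\QQ$, the admissible policies are the $(\F_t)$-progressively measurable processes with $\int_0^T|\pi(t)|^2dt<\infty$ almost surely. Starting from a fixed positive value, wealth follows
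\begin{equation}\label{eq:Z}
\frac{dZ^\pi(t)}{Z^\pi(t)}=\big(r_f+\pi(t)^\top m(X(t))\big)dt+\pi(t)^\top L^SdW(t).
\end{equation}
As $\PP$ and $\QQ$ are equivalent on $\F_T$, they give the same admissible policies and the same positive wealth processes. Substituting $dW=dW^\QQ+k\,dt$ turns \eqref{eq:Z} into the wealth equation of AL. The investor maximizes $\E_\QQ[U(Z^\pi(T))]\in[-\infty,0)$, where
\[
U(z)=\frac{z^{1-\gamma}}{1-\gamma},\qquad \gamma>1 .
\]

\subsection{Value Function and Optimal Policy}
By Proposition~\ref{prop:bayes}, her objective is a fixed positive multiple of
\begin{equation}\label{eq:weighted}
\E\big[\ell(X(T))\,U(Z^\pi(T))\big].
\end{equation}
This is the problem without views, with terminal reward $\ell(x)U(z)$. Set $\kappa=(\gamma-1)/\gamma\in(0,1)$. For a value function $U(z)e^{g(t,x)}$, the Hamilton--Jacobi--Bellman (HJB) equation is
\begin{equation}\label{eq:HJB}
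\G g-(\gamma-1)r_f-\frac\kappa2\big(m+\Sigma^{S,X}\nabla g\big)^\top(\Sigma^S)^{-1}\big(m+\Sigma^{S,X}\nabla g\big)=0 .
\end{equation}
The views are absent from \eqref{eq:HJB}. They enter through the terminal condition $g(T,\cdot)=\log\ell$, which is quadratic by \eqref{eq:ell}. To state the result, introduce the constant matrices
\[
R=\Sigma^X-\kappa(\Sigma^{S,X})^\top(\Sigma^S)^{-1}\Sigma^{S,X},\quad
M=-\Theta-\kappa(\Sigma^{S,X})^\top(\Sigma^S)^{-1}\beta,\quad
J=\kappa\beta^\top(\Sigma^S)^{-1}\beta .
\]

\begin{theorem}[AL, Theorem~5.2]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\gamma>1$. Consider the equations
\begin{gather}
A_1'+A_1RA_1+A_1M+M^\top A_1-J=0,\label{eq:A}\\
b_1'-\kappa(\beta+\Sigma^{S,X}A_1)^\top(\Sigma^S)^{-1}(\alpha-r_f\mathbf 1_N+\Sigma^{S,X}b_1)
+(A_1\Sigma^X-\Theta^\top)b_1+A_1\Theta\mu=0,\label{eq:b}
\end{gather}
with terminal conditions
\begin{equation}\label{eq:term}
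A_1(T)=-P^\top\Omega^{-1}P,\qquad b_1(T)=P^\top\Omega^{-1}y .
\end{equation}
\begin{enumerate}
\item There is a unique solution on $[0,T]$, and $A_1(t)$ is symmetric and negative semi-definite. If $(\Omega^{(1)})^{-1}\succeq(\Omega^{(2)})^{-1}$, the corresponding solutions satisfy $A_1^{(1)}(t)\preceq A_1^{(2)}(t)$ on $[0,T]$.
\item The optimal policy with views is unique up to $dt\otimes d\QQ$-null sets. When $X(t)=x$, it is
\begin{equation}\label{eq:pi}
\pi^*(t)=\frac1\gamma(\Sigma^S)^{-1}(\alpha+\beta x-r_f\mathbf 1_N)
+\frac1\gamma(\Sigma^S)^{-1}\Sigma^{S,X}\big(A_1(t)x+b_1(t)\big).
\end{equation}
\end{enumerate}
\end{theorem}
Appendix~\ref{app:main} contains the proof. Taking $P=0$ gives the policy $\pi_0^*$ of an investor without views.

\begin{remark}
After their theorem, AL infer that $|\pi^*-\pi_0^*|$ grows with $\Omega^{-1}$. This is not part of the theorem, and it can fail when views conflict. Take $N=d=1$, $\Sigma^{S,X}\ne0$, $P=(1,1)^\top$ and $y=(1,-1)^\top$. At $(t,x)=(T,0)$ the difference is a fixed nonzero multiple of $P^\top\Omega^{-1}y$. This number is $1$ for $\Omega^{-1}=\diag(2,1)$ and $0$ for $\Omega^{-1}=\diag(2,2)$. By continuity, the failure persists near $(T,0)$.
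\end{remark}

\subsection{Agreement with the Time-Varying Formula}\label{sec:same}
AL first express the optimal policy through the conditional coefficients \eqref{eq:drifts}, as
\begin{equation}\label{eq:piAL}
\frac1\gamma(\Sigma^S)^{-1}\Big(\tilde\alpha(t)+\tilde\beta(t)x-r_f\mathbf 1_N+\Sigma^{S,X}\big(A(t)x+b(t)\big)\Big).
\end{equation}
Here $(A,b)$ solves \eqref{eq:A}--\eqref{eq:b} with $(\tilde\alpha,\tilde\beta,\tilde\Theta,\tilde v)$ in place of $(\alpha,\beta,\Theta,\Theta\mu)$, and $A(T)=0$, $b(T)=0$. Their theorem is phrased as a rewriting of \eqref{eq:piAL}, so we check this identity as well.

\begin{proposition}\label{prop:same}
Under the hypotheses of Theorem~\ref{thm:main}, the pair $(A,b)$ exists on $[0,T]$ and is unique, and \eqref{eq:piAL} equals \eqref{eq:pi} for every $(t,x)$.
\end{proposition}
The proof is in Appendix~\ref{app:same}. Conditioning adds $\Sigma^{S,X}\nabla\log h$ to expected returns and subtracts $\log h$ from $g$. It therefore moves one term from the hedging demand to the myopic demand and leaves their sum unchanged.

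\section{Mean-Reverting Bridge (MrB)}\label{sec:bridge}
Now let $\mu=0$ and $X(0)=a$, and run \eqref{eq:X} for all $t\ge0$. Following AL, the process $X$ conditioned on $X_i(\tilde T_i)=\tilde y_i$, $i=1,\dots,d$, is called a \emph{multidimensional mean-reverting bridge} (m-MrB) from $a$ to $\tilde y$ with hitting times $\tilde T_i>0$. We compare processes through their laws on $[0,T]$.

For $\delta\in(0,\infty)^d$, let $F(\delta)$ be the matrix whose $i$th row is $e_i^\top e^{-\Theta\delta_i}$,\footnote{AL list the columns of $F(\delta)$ as $e^{-\Theta\delta_i}e_i$. The two descriptions agree if $\Theta$ is diagonal or the $\delta_i$ are equal. In general, \eqref{eq:pin} below shows that the description by rows is the one needed.} and let
\[
C(\delta)_{ij}=\int_0^{\min(\delta_i,\delta_j)}e_i^\top e^{-\Theta(\delta_i-u)}\Sigma^Xe^{-\Theta^\top(\delta_j-u)}e_j\,du .
\]

\begin{theorem}[AL, Theorem~4.7]\label{thm:bridge}
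Let $\Sigma^X$ and $\Omega$ be positive definite, and let $B$ be the process $X$ conditioned on $Y=y$. Then every $C(\delta)$ is positive definite, and $B$ is an m-MrB if and only if
\begin{equation}\label{eq:align}
P^\top\Omega^{-1}P=F(\delta)^\top C(\delta)^{-1}F(\delta)
\end{equation}
for some $\delta\in(0,\infty)^d$. For any such $\delta$, with hitting times $T\mathbf 1_d+\delta$:
\begin{enumerate}
\item The process $B$ minus its mean is an m-MrB from $0$ to $0$.
\item If $P$ has full column rank, $B$ is an m-MrB from $a$ to exactly one target, namely
$\tilde y=C(\delta)F(\delta)^{-\top}P^\top\Omega^{-1}y$.
\end{enumerate}
\end{theorem}
The proof, in Appendix~\ref{app:bridge}, rests on the fact that an exact observation after time $T$ is a noisy view of $X(T)$. By Proposition~\ref{prop:bayes}, the two sides of \eqref{eq:align} are the amounts that the two observations add to the precision matrix of $X(T)$, which is how AL state the condition.

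\section{Conclusion}\label{sec:concl}
A Gaussian view on the terminal factors multiplies terminal utility by the exponential of a concave quadratic. In a linear factor model with power utility and $\gamma>1$, the equations of the problem without views already handle rewards of this form. This is why only their terminal conditions change. The time-varying coefficients of the conditional market appear when the value function is divided by the likelihood $h$, a step that the investor does not need in order to find her portfolio.

\appendix

\section{Section \ref{sec:cond}}

\subsection{Proof of Proposition \ref{prop:bayes}}\label{app:bayes}
Since $\epsilon$ is independent of $\F_T$, the conditional density of $Y$ given $\F_T$ is $\varphi_\Omega(y-PX(T))$. Bayes' rule gives, for every event $E\in\F_T$,
\[
\PP(E\mid Y=y)=\frac{\E[\mathbf 1_E\,\varphi_\Omega(y-PX(T))]}{\E[\varphi_\Omega(y-PX(T))]}
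=\frac{\E[\mathbf 1_E\,\ell(X(T))]}{\E[\ell(X(T))]} .
\]
The measures are equivalent because $\ell>0$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:dyn}}\label{app:dyn}
Start $X$ from any $(t,x)$. By the Markov property, $h(s,X(s))$ is a martingale on $[t,T]$, so its continuous drift in \eqref{eq:ito} vanishes. Hence $\G\log h=0$ everywhere, and $dh=h\,k^\top dW$ along $X$. By Proposition~\ref{prop:bayes}, $h(t,X(t))/h(0,X(0))$ is the density of $\QQ$ on $\F_t$. Girsanov's theorem shows that $W^\QQ$ is a $\QQ$-Brownian motion. Substituting $dW=dW^\QQ+k\,dt$ in \eqref{eq:X}--\eqref{eq:S} gives \eqref{eq:drifts}. \hfill$\square$

\section{Section \ref{sec:control}}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
We use Bene\v{s}' criterion in the following form \citep[Corollary~3.5.16]{KS91}. If $\sigma(t)$ is a progressively measurable functional of the Brownian path, bounded on $[0,T]$ by a constant times $1+\max_{s\le t}|W(s)|$, then $\exp\big(\int_0^t\sigma^\top dW-\frac12\int_0^t|\sigma|^2ds\big)$ is a martingale on $[0,T]$.

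\paragraph{1. The Riccati equation.}
Clearly $J\succeq0$. Also $R=L^X(I-\kappa\Pi)(L^X)^\top\succeq0$, because $\Pi=(L^S)^\top(\Sigma^S)^{-1}L^S$ is an orthogonal projection and $\kappa<1$.

Equation \eqref{eq:A} has a unique maximal solution backward from $T$. It is symmetric, since its transpose solves the same problem. Fix $t\ge0$ in its interval of existence and $x\in\RR^d$. For continuous $w:[t,T]\to\RR^d$, let $\xi'=M\xi+Rw$ with $\xi(t)=x$. By \eqref{eq:A},
\[
(\xi^\top A_1\xi)'=\xi^\top J\xi+w^\top Rw-(w-A_1\xi)^\top R\,(w-A_1\xi).
\]
The subtracted term is nonnegative and vanishes for the linear feedback $w=A_1\xi$. Integrating over $[t,T]$ therefore gives
\begin{equation}\label{eq:LQ}
-x^\top A_1(t)x=\min_w\Big\{\xi(T)^\top P^\top\Omega^{-1}P\,\xi(T)+\int_t^T\big(\xi^\top J\xi+w^\top Rw\big)ds\Big\}.
\end{equation}
The right side is nonnegative and nondecreasing in $\Omega^{-1}$. Taking $w=0$ bounds it by a constant times $|x|^2$, uniformly in $t\in[0,T]$. So $A_1$ cannot blow up, and it exists on $[0,T]$. So does $b_1$, since \eqref{eq:b} is linear. This proves part~1.

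\paragraph{2. The HJB equation.}
Let $g(t,x)=\frac12x^\top A_1(t)x+x^\top b_1(t)+c_1(t)$. Then $\nabla g=A_1x+b_1$ and
\[
m+\Sigma^{S,X}\nabla g=(\beta+\Sigma^{S,X}A_1)x+(\alpha-r_f\mathbf 1_N+\Sigma^{S,X}b_1).
\]
Collecting powers of $x$, the left side of \eqref{eq:HJB} equals
\[
\tfrac12x^\top\big[\text{left side of \eqref{eq:A}}\big]x+x^\top\big[\text{left side of \eqref{eq:b}}\big]+c_1'(t)+\psi(t),
\]
where $\psi$ is continuous and does not involve $x$ or $c_1$. Take $c_1(t)=\int_t^T\psi(s)\,ds$. Then $g$ solves \eqref{eq:HJB}, and $e^{g(T,x)}=\ell(x)$ by \eqref{eq:ell} and \eqref{eq:term}.

\paragraph{3. Optimality and uniqueness.}
We work under $\PP$ with the objective \eqref{eq:weighted}. The policy $\pi^*$ has continuous paths, so it is admissible. Let $Z^*$ be its wealth and put $q=(\pi^*)^\top\Sigma^S\pi^*$. Equations \eqref{eq:pi} and \eqref{eq:HJB} say that
\begin{equation}\label{eq:two}
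m+\Sigma^{S,X}\nabla g=\gamma\Sigma^S\pi^*,\qquad \G g=(\gamma-1)\big(r_f+\tfrac12\gamma q\big).
\end{equation}
Consider the marginal utility $\rho(t)=Z^*(t)^{-\gamma}e^{g(t,X(t))}$, and set $\nu=(L^X)^\top\nabla g-\gamma(L^S)^\top\pi^*$. By \eqref{eq:ito}, \eqref{eq:Z} and \eqref{eq:two},
\[
\frac{d\rho}{\rho}
=\Big(\G g-\gamma r_f+\tfrac12\gamma(\gamma+1)q-\gamma(\pi^*)^\top(m+\Sigma^{S,X}\nabla g)\Big)dt+\nu^\top dW
=-r_f\,dt+\nu^\top dW .
\]
Moreover $L^S\nu=-m$ by \eqref{eq:two}. For every admissible $\pi$, the product rule now gives
\[
d(\rho Z^\pi)=\rho Z^\pi\big(\nu+(L^S)^\top\pi\big)^\top dW .
\]
Thus $\rho Z^\pi$ is a positive local martingale, hence a supermartingale. For $\pi=\pi^*$, the vector $\nu+(L^S)^\top\pi^*$ is affine in $X(t)$ with bounded coefficients. Equation \eqref{eq:X} can be solved path by path, and Gronwall's inequality bounds $|X(t)|$ by a constant times $1+\max_{s\le t}|W(s)|$. So $\rho Z^*$ is a martingale by Bene\v{s}' criterion, and $\rho(Z^\pi-Z^*)$ is a supermartingale starting at $0$.

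Since $\rho(T)=\ell(X(T))U'(Z^*(T))$, concavity of $U$ gives
\begin{equation}\label{eq:tangent}
\ell(X(T))\,U(Z^\pi(T))\le \ell(X(T))\,U(Z^*(T))+\rho(T)\big(Z^\pi(T)-Z^*(T)\big).
\end{equation}
The first term on the right is $\rho(T)Z^*(T)/(1-\gamma)$, which is integrable. The second has expectation at most $0$. Hence $\pi^*$ maximizes \eqref{eq:weighted}.

If $\pi$ is also optimal, then \eqref{eq:tangent} is an equality almost surely, and strict concavity gives $Z^\pi(T)=Z^*(T)$. The supermartingale $\rho(Z^\pi-Z^*)$ then vanishes at $0$ and at $T$, so it vanishes throughout. Comparing diffusion coefficients in \eqref{eq:Z} gives $(L^S)^\top(\pi-\pi^*)=0$ almost everywhere, and $\pi=\pi^*$ because $\Sigma^S$ is positive definite. This proves part~2. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:same}}\label{app:same}
Take $g$ from Step~2 above and put $\tilde g=g-\log h$. By \eqref{eq:h}, $\tilde g$ is quadratic in $x$ and vanishes at $t=T$. From $\G\log h=0$ and \eqref{eq:k},
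\begin{equation}\label{eq:shift}
\G g=\G\tilde g+(L^Xk)^\top\nabla\tilde g,\qquad
m+\Sigma^{S,X}\nabla g=(m+L^Sk)+\Sigma^{S,X}\nabla\tilde g .
\end{equation}
Hence $\tilde g$ solves \eqref{eq:HJB} with the drifts replaced by \eqref{eq:drifts}. Collecting powers of $x$ as in Step~2 is equally valid for time-varying coefficients. It shows that $\nabla\tilde g=A(t)x+b(t)$, where $(A,b)$ solves the system of Section~\ref{sec:same}. That system is locally Lipschitz, so it has no other solution. The second identity in \eqref{eq:shift}, multiplied by $\gamma^{-1}(\Sigma^S)^{-1}$, is the equality of \eqref{eq:pi} and \eqref{eq:piAL}. \hfill$\square$

\section{Section \ref{sec:bridge}}

\subsection{Proof of Theorem \ref{thm:bridge}}\label{app:bridge}
For $0<t\le T$, the vector $X(t)$ has an everywhere positive density under $\PP$. As $\QQ$ is equivalent to $\PP$ on $\F_T$, no coordinate of $B(t)$ is constant. So only hitting times $T\mathbf 1_d+\delta$ with $\delta\in(0,\infty)^d$ are possible. Fix such a $\delta$ and drop it from $F$ and $C$. Solving \eqref{eq:X} forward from $T$ gives
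\begin{equation}\label{eq:pin}
\big(X_i(T+\delta_i)\big)_{i\le d}=FX(T)+\epsilon',\qquad
\epsilon_i'=\int_0^{\delta_i}e_i^\top e^{-\Theta(\delta_i-u)}L^X\,dW(T+u),
\end{equation}
where $\epsilon'\sim\mathcal N(0,C)$ is independent of $\F_T$. For $v\ne0$, let $\delta^*=\max\{\delta_i:v_i\ne0\}$. As $u\uparrow\delta^*$, the integrand of $v^\top\epsilon'$ tends to $\sum_{i:\delta_i=\delta^*}v_ie_i^\top L^X$, which is nonzero because the rows of $L^X$ are independent. Hence $C$ is positive definite.

Pinning \eqref{eq:pin} at $\tilde y$ is therefore a view with data $(F,C,\tilde y)$, and the proof of Proposition~\ref{prop:bayes} applies to it. Since $X(T)$ has a positive density, two views give the same law on $[0,T]$ exactly when their likelihoods \eqref{eq:ell} are proportional, that is, when
\[
P^\top\Omega^{-1}P=F^\top C^{-1}F\qquad\text{and}\qquad P^\top\Omega^{-1}y=F^\top C^{-1}\tilde y .
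\]
The first equation forces $\ker P=\ker F$. Then $P^\top$ and $F^\top$ have the same range, and the second equation has a solution $\tilde y$. This proves the criterion \eqref{eq:align}. If $P$ has full column rank, then $F$ is invertible, which gives part~2. Finally, by Gaussian conditioning, the covariance of an m-MrB does not depend on $(a,\tilde y)$ and its mean is linear in $(a,\tilde y)$. Centering it thus gives the m-MrB from $0$ to $0$, which is part~1. \hfill$\square$

\end{document}
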